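# Rates of Convergence for Spline and Nonlinear Regression With Measurement Error and an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

We study parametric regression on a bounded predictor that is measured with error and whose distribution is not modeled. The errors are additive and mutually independent, and an instrument is linear in the predictor. When the regression function is a linear combination of piecewise algebraic functions, such as a spline with fixed knots, a moment estimator is root-$n$ consistent at every parameter value. All error distributions may be unknown. We require bounded parameters, bounds on finitely many error moments, and lower bounds on the predictor's density and the instrument's slope.

The convergence need not be uniform. If the analytic continuation of the basis has $J$ branches, and the errors are normal with known response error variance, then the minimax rate is $n^{-1/(2J)+o(1)}$. For a continuous spline, $J$ is the number of pieces and that variance may be unknown. If the basis includes $\log x$, no polynomial rate holds uniformly. For smoothly parameterized analytic models with known normal errors, we characterize root-$n$ estimability apart from one boundary case: the regression curve must lie in the zero set of an entire function of limited growth.

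KEY WORDS: Analytic continuation; Functional modeling; Method of moments; Minimax rate; Regression splines; Semiparametric information.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

Let $Y$ be a response, $X$ an unobserved predictor, $W$ a measurement of $X$, and $S$ an instrument. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) showed that an instrument linear in $X$ gives a root-$n$-consistent estimate of the measurement error variance, under weak conditions on the regression function. They then fitted regression splines in two ways. Their *structural* estimator assumes that $X$ is normal. Their *functional* spline estimator leaves the distribution of $X$ unspecified, but was not proved consistent and did much worse in simulations. Their identification of the instrument's slope also fails when the regression function is constant.

This raises a basic question. How well can a spline, or any other parametric curve, be estimated without a model for $X$? The logarithmic rates of Fan and Truong (1993) concern infinite-dimensional classes and do not answer it. Neither do the identification theorems of Schennach and Hu (2013) and Gassiat, Le Corff, and Lehéricy (2022).

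Root-$n$ estimators are known for polynomials (Hausman, Newey, Ichimura, and Powell 1991; Wall and Amemiya 2000). Taupin (2001), Schennach (2004), and Butucea and Taupin (2008) obtain them for regression functions that are smooth enough relative to the error. With normal error, their conditions for the root-$n$ rate exclude a broken line. Tsiatis and Ma (2004) construct a locally efficient score for general models, but their root-$n$ theory requires that score to be nondegenerate. Jiang, Ma, and Carroll (2018) extend the approach to splines under an assumed nonsingularity condition. We are not aware of published minimax exponents for these spline models, or of a general criterion on the regression curve for nondegeneracy.

An example shows what to expect. Let $Y=\theta|X|+\epsilon$ with $X\in[-1,1]$, normal errors, and $\sigma_\epsilon^2$ known. The equation $E(Y)=\theta E|X|$ is of little use, because $E|X|$ is very hard to estimate (Cai and Low 2011). However, $E(Y^2)-\sigma_\epsilon^2=\theta^2E(X^2)$ involves only moments. This suggests the rate $n^{-1/2}$ at a fixed $\theta\ne0$, and $n^{-1/4}$ in the worst case. Squaring is needed because $|x|$ has two analytic branches, $x$ and $-x$. We show that the number of branches determines the minimax exponent for every piecewise algebraic basis.

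### 1.2 Outline

Section 2 gives the model, the estimator, and upper bounds. Section 3 gives lower bounds and the minimax exponent. Section 4 treats models that are nonlinear in their parameters. Section 5 contains examples and Section 6 a summary. Proofs are in the Appendix.

## 2. MODEL AND ESTIMATION

### 2.1 Introduction

We observe $n$ independent copies of $(Y,W,S)$.

**Assumption 1.** For a known function $g:[a,b]\to\mathbb R^p$,

$$Y=m(X)+\epsilon,\qquad m(x)=\theta^Tg(x),\tag{1}$$

$$W=X+U,\qquad S=\alpha_0+\alpha_1X+\nu.\tag{2}$$

The variables $X,\epsilon,U,\nu$ are mutually independent, the errors have mean 0, and $X$ has distribution $G$ on $[a,b]$.

**Assumption 2.** Finitely many knots, including $a$ and $b$, divide $[a,b]$ into open intervals. On each interval, $g$ is real analytic and has finite limits at the ends. At a knot, $g$ equals one of its one-sided limits. The components of $g$ are linearly independent.

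A *branch* of $g$ over a disc in $\mathbb C$ is a holomorphic $\mathbb C^p$-valued function obtained by continuing one of the pieces of $g$ along a path. Let $J\le\infty$ be the supremum, over discs, of the number of distinct branches. For a spline basis, $J$ is the number of pieces. For $\sqrt x$ it is 2, and for $\log x$ it is infinite.

We call $g$ *piecewise algebraic* if each component of each piece is an algebraic function. Then $J<\infty$, and the graph of $m$ lies on an algebraic curve of degree $J$ in $y$.

Fitting an algebraic curve by noise-corrected moments is due to Kukush, Markovsky, and Van Huffel (2004), among others; see Usevich and Markovsky (2016). Vidal, Ma, and Sastry (2005) describe a union of components by multiplying their equations. We use both ideas. Here we must also decide which branch belongs to which interval, allow branches to merge, and handle unknown error distributions.

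### 2.2 The Estimator

A *structure* consists of $\theta,\alpha_0,\alpha_1,G$, and the three error distributions. Fix $L\ge2$, an integer $N$, and $M<\infty$. Let $G_*$ be the uniform distribution on $[a,b]$. Let $\Omega$ be the set of structures with

$$|\theta|\le L,\quad|\alpha_0|\le L,\quad L^{-1}\le|\alpha_1|\le L,\quad G\ge G_*/L,\quad E(\epsilon^{2N}+U^{2N}+\nu^{2N})\le M.\tag{3}$$

No smoothness is required of $G$.

Compute the sample moments of $(W,S,Y)$ of total degree at most $N$. Choose a structure in $\Omega$ whose moments minimize, to within $n^{-1/2}$, the largest difference from the sample moments. Its regression coefficient $\hat\theta$ is the *moment estimator over $\Omega$*. The choice can be made measurable by searching a countable set with dense moment vectors. The same definition applies to subsets of $\Omega$.

### 2.3 Main Results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $g$ is piecewise algebraic. There is an integer $N$, depending only on $g$ and $L$, such that the moment estimator over $\Omega$ satisfies

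$$E|\hat\theta-\theta|^2\le C(\theta)/n$$

for every $n$ and every structure in $\Omega$. The finite constant $C(\theta)$ depends only on $\theta,g,L$, and $M$.

**Theorem 2.** Under the same conditions, and with the same $N$, let $\Omega'\subset\Omega$ be either of the following sets:

(a) the structures in which $\epsilon$ has one given distribution;

(b) provided $g$ is continuous and piecewise polynomial, the structures in which $\epsilon$ is normal with unspecified variance.

Then the moment estimator over $\Omega'$ satisfies

$$\sup_{\Omega'}E|\hat\theta-\theta|\le Cn^{-1/(2J)}.$$

The proofs are in Appendixes A.1–A.4. We make three comments.

1. In both theorems, $\alpha_0$, $\alpha_1$, and the distributions of $U$ and $\nu$ are unknown. Nothing is assumed about their characteristic functions.
2. Constant and nearly constant regression functions are included. At distance $\delta$ from the constants, our bound on the error in $\alpha_1$ is of order $n^{-1/2}/\delta$. The proof shows that this deterioration does not carry over to $\theta$.
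3. Independence of $\epsilon$ and $X$ is what makes the powers of $Y$ informative. Section 3.2 shows what can happen without it.

## 3. THE MINIMAX EXPONENT

### 3.1 A Lower Bound

The next result does not require $g$ to be algebraic. It applies even when only $\theta$ and $G$ are unknown and $G$ is smooth.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $g$ has at least $J$ branches over some disc, where $J<\infty$. Fix $\alpha_0,\alpha_1$, and normal error distributions with positive variances. Let $\theta_0^Tg$ be a polynomial; for example, let $\theta_0=0$. There are a constant $C$ and sequences $(\theta_n,G_*)$ and $(\theta_n',G_n)$ with the following properties.

(a) Both $\theta_n$ and $\theta_n'$ tend to $\theta_0$. The density of $G_n$ and each of its derivatives converge uniformly to those of $G_*$.

(b) For large $n$, every estimator of $\theta$ has error at least

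$$n^{-1/(2J)}\exp(-C\log n/\log\log n)$$

with probability at least $1/4$ under one of the two structures.

Theorems 2 and 3 immediately give the following.

**Corollary 1.** Let $g$ and $\Omega'$ be as in Theorem 2, and suppose that $\Omega'$ contains a structure with three nondegenerate normal errors. Then

$$\inf_{\hat\theta}\sup_{\Omega'}E|\hat\theta-\theta|=n^{-1/(2J)+o(1)}.\tag{4}$$

This remains true if $U$ and $\nu$ are restricted to be normal. If instead $g$ has infinitely many branches, then with normal errors no estimator attains a rate $n^{-c}$, $c>0$, uniformly over the $\theta$ and $G$ in (3).

If $G$ were known, the rate would be $n^{-1/2}$ uniformly. The moments of $U$ would follow from those of $W$. The quantities $E\{X^im(X)\}$ would then be root-$n$ estimable, and finitely many of them determine $\theta$ linearly. Thus (4) measures the cost of not knowing $G$.

The difference between pointwise and minimax rates resembles that in finite mixtures (Heinrich and Kahn 2018). The proof of Theorem 3 matches moments, as in Cai and Low (2011) and Wu and Yang (2020). Analytic continuation shows that the matching can be done.

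### 3.2 Binary Responses

**Proposition 1.** Let $g$ be a spline basis. Let (2) hold with known $\alpha_0,\alpha_1$ and known nondegenerate normal errors, independent of each other and of $X$. Suppose that $Y$ is binary with $\Pr(Y=1|X,W,S)=H\{\theta^Tg(X)\}$, where $H$ is the logistic or normal distribution function. If $\theta_0^Tg$ is not a polynomial, then no polynomial rate holds uniformly over $G\ge G_*/2$ and $\theta$ in any neighborhood of $\theta_0$.

Both results are proved in Appendix A.5.

## 4. MORE GENERAL MODELS

Now replace $\theta^Tg(x)$ in (1) by a general function $m(x,\theta)$.

**Assumption 3.** The errors are normal with known positive variances, and $\alpha_0,\alpha_1$ are known. The parameter set $\Theta$ is compact, and distinct parameters give distinct functions on $[a,b]$. Both $m$ and $\nabla_\theta m$ are jointly continuous. The point $\theta_0$ is interior to $\Theta$, the components of $\nabla_\theta m(\cdot,\theta_0)$ are linearly independent, and $G_0$ has support $[a,b]$.

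We allow $\alpha_1=0$, which amounts to having no instrument. Put

$$\sigma_t^{-2}=\sigma_u^{-2}+\alpha_1^2\sigma_\nu^{-2},\qquad T=\sigma_t^2\{W/\sigma_u^2+\alpha_1(S-\alpha_0)/\sigma_\nu^2\}.$$

The vector $Z=(T/\sigma_t,Y/\sigma_\epsilon)$ is sufficient. Given $X=x$, it is normal with identity covariance and mean

$$\xi_\theta(x)=\{x/\sigma_t,\ m(x,\theta)/\sigma_\epsilon\}.$$

Define the *type* $\tau$ of the true curve as the infimum of those $t>0$ for which some entire function $F\not\equiv0$ on $\mathbb C^2$ satisfies

$$\sup_z|F(z)|e^{-t|z|^2/2}<\infty,\qquad F\{\xi_{\theta_0}(x)\}=0\quad(a\le x\le b).\tag{5}$$

If there is no such $t$, set $\tau=\infty$.

Say that $\theta$ is *root-$n$ estimable at $(\theta_0,G_0)$* if there are an estimator and a constant $K$ such that

$$\limsup_n{\Pr}_{\theta_n,G_n}\{n^{1/2}|\hat\theta-\theta_n|>K\}\le1/4$$

whenever $\theta_n=\theta_0+O(n^{-1/2})$ and $G_n\to G_0$ weakly. The sequences exclude estimators that are accurate only through superefficiency.

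**Theorem 4.** Suppose that Assumption 3 holds.

(a) If $\tau<1$ and $m(\cdot,\theta_0)$ is analytic on $(a,b)$, then $\theta$ is root-$n$ estimable at $(\theta_0,G_0)$. Analyticity may be dropped if (5) holds with $t<1$ for an $F$ whose derivative in its second argument is nonzero at $\xi_{\theta_0}(x)$ for a dense set of $x$. One estimator, which does not use $F$, works at all such points.

(b) If $\tau>1$, then the efficient score for $\theta$ is identically 0, and $\theta$ is not root-$n$ estimable at $(\theta_0,G_0)$.

The criterion involves neither $G_0$ nor the parameterization. The proof, in Appendix A.6, uses the transform of Bargmann (1961). The step from zero information to the failure of root-$n$ estimation is familiar from Chamberlain (1986).

## 5. EXAMPLES

### 5.1 Splines and Fractional Polynomials

The table gives the exponent $c$ in the minimax rate $n^{-c+o(1)}$, under the conditions of Corollary 1. In the last two rows $a>0$.

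| Basis | $J$ | $c$ |
|---|---|---|
| Polynomials | 1 | $1/2$ |
| Broken line with a fixed knot | 2 | $1/4$ |
| Spline with $k$ interior knots | $k+1$ | $1/(2k+2)$ |
| $1,\ x^{1/q}$, for an integer $q\ge1$ | $q$ | $1/(2q)$ |
| $1,\ \log x$ | $\infty$ | 0 |

The degree of a spline does not affect the exponent. With 25 knots, the number used in the simulations of Carroll et al. (2004), the exponent for bounded $X$ is $1/52$. The table also shows that, with normal errors, the error-free nonparametric rates reported by Jiang et al. (2018) cannot hold uniformly, even over splines with one knot.

### 5.2 Growth Curves and Power Laws

Exponential, logistic, and logarithmic curves have $\tau=0$. After affine changes of the coordinates, they are zeros of $y-e^x$, $y(1+e^{-x})-1$, and $e^y-x$. Hence the model $\theta_1+\theta_2\log x$ is root-$n$ estimable at every interior point, although it has no uniform polynomial rate.

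The Gompertz curve $y=\exp(-e^{-x})$ has $\tau=\infty$. An entire function that vanishes on an arc of it vanishes on it for all complex $x$. For fixed $y\ne0$, the number of such $x$ with $|x|\le R$ grows exponentially in $R$. Under (5), Jensen's formula allows only $O(R^2)$ zeros unless $F(\cdot,y)\equiv0$.

For the power law $y=x^\theta$ with $a>0$ and $\theta>0$, the answer is arithmetic. At rational $\theta$ the curve is algebraic and $\tau=0$. At irrational $\theta$, continuation around the origin gives the zeros $y=x^\theta e^{2\pi ik\theta}$, $k\in\mathbb Z$, for each fixed $x$. These accumulate, so $F\equiv0$ and $\tau=\infty$. Thus the exponent is root-$n$ estimable exactly at its rational values.

## 6. SUMMARY

Under independent additive errors and the bounds (3), a fixed-knot spline can be estimated at the root-$n$ rate at every parameter value, with no model for the predictor or the errors. Under the conditions of Corollary 1, the minimax exponent for a piecewise algebraic basis is $1/(2J)$. Theorem 4 decides root-$n$ estimability for analytic curves with known normal errors, except when $\tau=1$.

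We have not determined the subpolynomial factor in (4), or the minimax exponent when the distribution of $\epsilon$ is entirely unknown. Our proofs do not give a numerical value for $N$, a limiting distribution, or a fast algorithm.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

### A.1 Notation

In Appendixes A.1–A.4, $g$ is piecewise algebraic. Constants $C_0$ depend only on $g$ and $L$. Constants $C$ may also depend on $N$, $M$, and the tolerance $\zeta$ introduced below. Both may change from line to line.

Outside a finite subset of $\mathbb C$, the pieces of $g$ continue along every path. Fix a closed disc $\Delta$ that avoids this set, and let $g_1,\dots,g_J$ be the branches over it. Continuation around loops permutes them.

For an orbit $O$ of these permutations, consider $\prod_{j\in O}\{y-\theta^Tg_j(x)\}$ as a polynomial in $(y,\theta)$. Its coefficients are single-valued algebraic functions of $x$, and so are rational. They are real because the orbit is generated by a real function. Clearing denominators gives a real polynomial

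$$F_O(x,y;\theta)=A_O(x)\prod_{j\in O}\{y-\theta^Tg_j(x)\},\qquad A_O\not\equiv0.$$

Let $d_0$ be the degree of $\prod_OF_O$ in $(x,y)$, and put $d=2d_0+2J$.

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the supremum norms on $\Delta$ and $[a,b]$. For a polynomial $\Psi(x,y)$, write $\Psi[f]$ for the function $\Psi\{x,f(x)\}$, $\partial\Psi$ for the derivative in $y$, and $|\Psi|$ for the largest absolute coefficient. We use two facts about polynomials of bounded degree.

**(F1)** The seminorms $\|R(x,g_j)\|$ and $\|R(x,g_{j'})\|$ are equivalent when $j$ and $j'$ share an orbit. So are $\|R(x,g)\|_\infty$ and $\max_j\|R(x,g_j)\|$. In each case the space is finite dimensional, and the null spaces agree by analytic continuation.

**(F2)** If $u$ and $v$ are polynomials in $x,g_1,\dots,g_J$, then $\|uv\|\ge\|u\|\|v\|/C_0$. This follows from compactness of the unit spheres, since a product of nonzero holomorphic functions on a disc is nonzero.

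Consider two structures in $\Omega$, the second marked by tildes. Let $\eta$ be the largest difference between their moments of $(W,S,Y)$ of degree at most $N$. Put

$$m_j=\theta^Tg_j,\qquad D=\max_j\|\tilde m_j-m_j\|.$$

By (F1) and linear independence, $D$ is comparable to $|\tilde\theta-\theta|$. Define, as a formal series through degree $N$,

$$\kappa(r)=Ee^{r\tilde\epsilon}/Ee^{r\epsilon}=1+\sum_{i\ge2}\kappa_ir^i,$$

and write $\kappa\Psi$ for $\kappa(\partial)\Psi$. The coefficients of $\kappa$ and $\kappa^{-1}$ are bounded by $C$.

For the true and fitted structures, the triangle inequality and (3) give $E\eta^2\le C/n$. It therefore suffices to prove the deterministic bounds $D\le C(\theta)\eta$ for Theorem 1 and $D^J\le C\eta$ for Theorem 2.

### A.2 Two Lemmas

**Lemma A.1.** For each $\zeta\in(0,1)$ there is an $N>d$, depending only on $g,L,\zeta$, with the following property. Any two structures in $\Omega$ satisfy either $D\le C\eta$ or

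$$\max_j\|(\kappa\Psi)[\tilde m_j]-\Psi[m_j]\|\le\zeta\max_j\|\Psi[m_j]\|+C\eta|\Psi|\tag{A.1}$$

for all real polynomials $\Psi$ of degree at most $d$.

*Proof.* Let $\mathcal V$ be the space of functions $R\{x,g(x)\}$ on $[a,b]$ with $R$ real of degree at most $d$. Let $\chi:[a,b]\to[0,1]$ be continuous and vanish exactly at the knots. By (3) and equivalence of norms, there is $c_0>0$ such that

$$\int\chi u^2\,dG\ge c_0\|u\|_\infty^2$$

for every $u\in\mathcal V$ and every admissible $G$.

Fix $\zeta'<c_0/2$. Apply Weierstrass's theorem to $\chi$ times the elements of a basis of $\mathcal V$, and to $\chi$ times their pairwise products. This gives an $N_0\ge1$ such that, for all $u,\psi\in\mathcal V$, some polynomials $Q_1,Q_2$ of degree at most $N_0$ satisfy

$$\|\chi u-Q_1\|_\infty\le\zeta'\|u\|_\infty,\qquad\|\chi u\psi-Q_2\|_\infty\le\zeta'\|u\|_\infty\|\psi\|_\infty.\tag{A.2}$$

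Set $N=N_0+d$.

*Step 1: Nearly constant regressions.* Let $\bar m=Em(X)$ and $\delta=\|m-\bar m\|_\infty$. Let $\rho_k$ be the joint cumulant of $m(X)$ and $k$ copies of $X$. Taking $u=m-\bar m$ in (A.2) gives

$$\operatorname{cov}\{m(X),Q_1(X)\}\ge c_0\delta^2/2,\qquad|Q_1|\le C\delta.$$

Each $\operatorname{cov}\{m(X),X^k\}$ is a combination of $\rho_1,\dots,\rho_k$ with bounded coefficients. Hence

$$\delta/C\le\max_{1\le k\le N_0}|\rho_k|\le C\delta.\tag{A.3}$$

By independence, $\rho_k$ is also the joint cumulant of $Y$ and $k$ copies of $W$, so $|\tilde\rho_k-\rho_k|\le C\eta$. Also $\bar m=E(Y)$. Thus if $\delta\le C'\eta$ for a fixed $C'$, then (A.3) for both structures gives $\tilde\delta\le C\eta$ and $D\le C\eta$. Assume from now on that $\delta>C'\eta$, with $C'$ chosen below.

*Step 2: The instrument.* The joint cumulant of $Y$, $S$, and $k-1$ copies of $W$ is $\alpha_1\rho_k$. By (A.3), $|\tilde\alpha_1-\alpha_1|\le C\eta/\delta$.

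For $k\ge2$, the joint cumulant of $S$ and $k-1$ copies of $W$ is $\alpha_1$ times the $k$th cumulant of $X$. Also $E(X)=E(W)$. So the cumulants and moments of $X$ through order $N$ differ between the structures by at most $C\eta/\delta$. Subtracting cumulants from those of $W$ gives the same bound for $U$. In particular, the formal series $\kappa_u(r)=Ee^{rU}/Ee^{r\tilde U}$ has coefficients within $C\eta/\delta$ of those of the constant 1.

Let $|\Psi|\le1$, $\psi=\Psi[m]$, and $\tilde\psi=(\kappa\Psi)[\tilde m]$. Let $Q(x)$ have degree at most $N_0$, and put $\Phi=Q\Psi$. There is a polynomial $\Phi^\flat$ of the same degree, with $|\Phi^\flat|\le C|Q|$, such that $E\Phi^\flat(x+\tilde U,y+\epsilon)=\Phi(x,y)$ for independent $\tilde U$ and $\epsilon$. The expectations of $\Phi^\flat(W,Y)$ under the two structures are

$$\int Q\tilde\psi\,d\tilde G\qquad\text{and}\qquad\int\{\kappa_u(\partial_x)\Phi\}[m]\,dG.$$

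They differ by at most $C|Q|\eta$.

The polynomial $\Phi(\cdot,\bar m)$ is bounded on $[a,b]$ by $C|Q|(\|\psi\|_\infty+\delta)$. The same bound therefore holds for its derivatives, and hence for each $(\partial_x^k\Phi)[m]$. It follows that

$$\Big|\int Q\tilde\psi\,d\tilde G-\int Q\psi\,dG\Big|\le C|Q|\eta(1+\|\psi\|_\infty/\delta).\tag{A.4}$$

*Step 3: From integrals to functions.* Put $u=\tilde\psi-\psi\in\mathcal V$, and take $Q_1,Q_2$ from (A.2). Then

$$\frac{c_0}2\|u\|_\infty^2\le\int Q_1u\,d\tilde G=\Big(\int Q_1\tilde\psi\,d\tilde G-\int Q_1\psi\,dG\Big)+\int Q_1\psi\,d(G-\tilde G).$$

Bound the first term by (A.4). In the second, replace $Q_1\psi$ by $Q_2$ at a cost of at most $4\zeta'\|u\|_\infty\|\psi\|_\infty$, and use the bound on the moments of $X$. This gives

$$\frac{c_0}2\|u\|_\infty\le(4\zeta'+C\eta/\delta)\|\psi\|_\infty+C\eta.$$

Choose $\zeta'$ small in terms of $g,L,\zeta$. Then choose $C'$ so that $C\eta/\delta\le\zeta'$. Fact (F1) yields (A.1). ∎

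**Lemma A.2.** Let $s=\max_{2\le i\le J}|\kappa_i|^{1/i}$, with $s=0$ if $J=1$. There is a $\zeta>0$, depending only on $g$ and $L$, such that (A.1) implies $D^J\le C(\eta+s^J)$.

*Proof.* We may assume that $D>0$ and $s\le\zeta D$. Number the branches so that $D=\|\tilde m_1-m_1\|$. Let $O_1$ be the orbit of branch 1, and put $F_1=F_{O_1}(\cdot,\cdot;\theta)$.

Call an orbit *distant* if $\|m_j-m_1\|>D$ for all its members $j$. Define

$$P=\prod_{O\text{ distant}}F_O(\cdot,\cdot;\theta),\qquad\Gamma=\prod_{O\text{ distant}}\prod_{j\in O}\|m_j-m_1\|,\qquad B=\max_{1\le k\le|O_1|}D^k\|\partial^kF_1[m_1]\|.$$

Empty products equal 1. If $\|f-m_1\|\le D$, then for $i\ge0$,

$$\|\partial^iP[f]\|\le C_0\Gamma D^{-i},\qquad\|\partial^iF_1[f]\|\le C_0BD^{-i}.\tag{A.5}$$

The first bound follows from the product rule. The second follows from Taylor's formula and $F_1[m_1]=0$.

We apply (A.1) to $P$ and to $P\partial^kF_1$, $0\le k\le|O_1|$. These polynomials vanish at $m_j$ when $j$ is in a distant orbit. Every other orbit has a member within $D$ of $m_1$. So (F1) and (A.5) bound the maxima on the right of (A.1) by $C_0\Gamma$ and $C_0\Gamma BD^{-k}$.

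The polynomials have degree at most $J$ in $y$, and $|\kappa_i|\le(\zeta D)^i$ for $2\le i\le J$. By (A.5), removing $\kappa$ at $\tilde m_1$ costs at most $C_0\zeta$ times the same bounds. Therefore

$$\|P[\tilde m_1]-P[m_1]\|\le C_0\zeta\Gamma+C\eta,$$

$$\|(P\partial^kF_1)[\tilde m_1]-(P\partial^kF_1)[m_1]\|\le C_0\zeta\Gamma BD^{-k}+C\eta.$$

Since $\|\partial^kF_1[\tilde m_1]\|\le C_0\min(1,BD^{-k})$, these give

$$\big\|P[m_1]\,(\partial^kF_1[\tilde m_1]-\partial^kF_1[m_1])\big\|\le C_0\zeta\Gamma BD^{-k}+C\eta.\tag{A.6}$$

Let $u=\tilde m_1-m_1$ and $q(z)=F_1[m_1+zu]=\sum_{k\ge1}q_kz^k$. The coefficient of $z^k$ in $q(z+1)-q(z)$ is

$$u^k(\partial^kF_1[\tilde m_1]-\partial^kF_1[m_1])/k!.$$

Differencing is injective on polynomials with zero constant term. Hence each $q_k$ is a fixed linear combination of these coefficients. Since $D\le C_0$, (A.6) gives

$$\max_k\|P[m_1]q_k\|\le C_0\zeta\Gamma B+C\eta.$$

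By (F2), the left side is at least $\Gamma B/C_0$. For small $\zeta$ we conclude that $\Gamma B\le C\eta$.

Finally, $B\ge D^{|O_1|}/C_0$, and $\Gamma$ has at most $J-|O_1|$ factors, each exceeding $D$. Thus $D^J\le C_0\Gamma B\le C\eta$. ∎

We fix this $\zeta$ and the corresponding $N$. Lemma A.1 also applies with the structures exchanged, which replaces $\kappa$ by $\kappa^{-1}$.

### A.3 Proof of Theorem 1

Fix $\theta$. If no bound $D\le C(\theta)\eta$ holds, there is a sequence of pairs of structures with first coefficient $\theta$, $D>0$, and $\eta/D\to0$. Then $\eta\to0$, and eventually (A.1) holds in both directions. Along a subsequence, $\tilde\theta\to\theta^*$ and $\kappa\to\kappa^*$ coefficientwise. Write $\equiv$ for equality of series through degree $2J$.

Let $F$ be the product of the distinct real irreducible factors of $\prod_OF_O(\cdot,\cdot;\theta)$ that involve $y$. Its degree is at most $d_0$. Its roots in $y$ are the distinct functions among the $m_j$, and each is simple. For every $\Psi=y^lF$ of degree at most $2J$ in $y$, (A.1) gives

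$$\max_j\|(\kappa\Psi)[\tilde m_j]\|=O(\eta).\tag{A.7}$$

*Step 1: $\kappa^*\equiv1$.* In the limit, $(\kappa^*\Psi)[m_j^*]=0$. Define $F^*$ from $\theta^*$ in the same way. Fix $x\in\Delta$ at which $F$ and $F^*$ have nonzero leading coefficients and simple roots. Call their root sets $\mathcal Z$ and $\mathcal Z^*$.

For $z^*\in\mathcal Z^*$, consider the functional $f\mapsto\{\kappa^*(\partial)f\}(z^*)$ on polynomials in $y$ of degree at most $2J$. It annihilates those that vanish on $\mathcal Z$, so it is a combination of evaluations on $\mathcal Z$. Applying it to the powers of $y$ gives

$$\kappa^*(r)\equiv\sum_{z\in\mathcal Z}c(z,z^*)e^{(z-z^*)r}.\tag{A.8}$$

The sums for two choices of $z^*$ have at most $2J$ exponents between them. By Vandermonde's determinant, they are identical. Let $\mathcal E$ be the nonempty set of exponents with nonzero coefficients. Then $\mathcal Z^*+\mathcal E\subset\mathcal Z$.

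Now apply the reversed form of (A.1) to $y^lF^*$ and pass to the limit. The same argument gives a nonempty $\mathcal E'$ with $\mathcal Z+\mathcal E'\subset\mathcal Z^*$. Hence $\mathcal Z+\mathcal E'+\mathcal E\subset\mathcal Z$. A nonzero translation cannot map a nonempty finite set into itself, so $\mathcal E+\mathcal E'=\{0\}$ and $\mathcal E$ is a single point.

Since $\kappa^*(r)=1+O(r^2)$, we obtain $\kappa^*\equiv1$. Lemma A.2 now gives $D\to0$.

*Step 2: Linearization.* Put $\lambda=D+\max_{2\le i\le2J}|\kappa_i|$, so that $\lambda\to0$ and $\eta/\lambda\to0$. Along a further subsequence,

$$(\tilde\theta-\theta)/\lambda\to v,\qquad(\kappa-1)/\lambda\to K$$

through degree $2J$. The limits are not both 0, and $K(r)=O(r^2)$. Dividing (A.7) by $\lambda$ gives

$$\{K(\partial)\Psi\}[m_j]+(v^Tg_j)\,\partial\Psi[m_j]=0.\tag{A.9}$$

As in (A.8), for each $j$,

$$K(r)+v^Tg_j(x)\,r\equiv\sum_{z\in\mathcal Z}c_j(z)e^{\{z-m_j(x)\}r}.$$

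Choose a real linear functional on $\mathbb C$ that is injective on $\mathcal Z$. Take the two indices $j$ at which its value on $m_j(x)$ is largest and smallest. The two sums then have no nonzero exponent in common.

Subtracting the two identities gives a combination of $1$, $r$, and at most $2J-2$ distinct nonconstant exponentials that vanishes through degree $2J$. It solves a constant-coefficient linear differential equation of order at most $2J$, so it is identically 0. All the nonconstant exponentials thus have coefficient 0.

It follows that $K$ is affine through degree $2J$, and hence $K\equiv0$. Now (A.9) with $\Psi=F$ gives $v^Tg_j=0$ for all $j$, because the roots of $F$ are simple. Thus $v=0$, a contradiction. ∎

### A.4 Proof of Theorem 2

In case (a), or if $J=1$, we have $s=0$ and the two lemmas give $D^J\le C\eta$. Consider case (b) with $J\ge2$. We may assume that (A.1) holds in both directions. By symmetry we may take $\kappa(r)=\exp(-\sigma^2r^2/2)$ with $\sigma>0$. By Lemma A.2, it suffices to show that $\sigma\le C\eta^{1/J}$.

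We use the classical repulsion of zeros under the backward heat flow. If $f$ is monic of degree $J$ with real roots, then $\kappa(\partial)f$ has real roots separated by at least $\sigma(8/J)^{1/2}$.

To verify this, first let the roots of $f$ be simple. The ordered roots of $\exp(-t\partial^2)f$ satisfy $\dot r_i=2\sum_{j\ne i}(r_i-r_j)^{-1}$. If $\gamma=r_{i+1}-r_i$ is a smallest gap, then

$$\dot\gamma=\frac4\gamma-2\gamma\sum_{j\ne i,i+1}\frac1{(r_{i+1}-r_j)(r_i-r_j)}\ge\frac2\gamma\Big(\frac1i+\frac1{J-i}\Big)\ge\frac8{J\gamma}.$$

The first inequality holds because the $k$th root on either side contributes at most $1/\{k(k+1)\gamma^2\}$ to the sum. So the roots stay real and simple, and the squared smallest gap grows at rate at least $16/J$. Take $t=\sigma^2/2$. The case of multiple roots follows by continuity.

The $m_j$ are now real polynomials. Apply (A.1) to $\Psi=\prod_j(y-m_j)$. Equivalence of norms gives $|(\kappa\Psi)[\tilde m_j]|\le C\eta$ on all of $[a,b]$. Hence each $\tilde m_j(x)$ is within $\omega=(C\eta)^{1/J}$ of a root of $(\kappa\Psi)(x,\cdot)$.

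If $\omega\ge\sigma J^{-1/2}$, we are done. Otherwise the nearby root is unique, and by continuity its rank among the roots does not depend on $x$. Adjacent pieces of $\tilde m$ agree at their common knot, so the rank does not depend on $j$ either. Thus $\|\tilde m_j-\tilde m_1\|_\infty\le2\omega$ for all $j$.

Apply the reversed form of (A.1) to $\Psi=(y-\tilde m_1)^2$, for which $\kappa^{-1}\Psi=\Psi+\sigma^2$. It gives

$$\sigma^2\le\|(m_1-\tilde m_1)^2+\sigma^2\|_\infty\le C(\omega^2+\eta)\le C\eta^{2/J}.\qquad∎$$

### A.5 Proofs of Theorem 3 and Proposition 1

Constants in this section do not depend on $k$ or $n$.

**Lemma A.3.** Let $h$ be a scalar function satisfying Assumption 2, with at least $J$ branches over some disc. For $k\ge1$ and real numbers $b_{il}$, $0\le i\le k$, $0\le l<J$, there is a smooth function $w$ with

$$\int x^ih^lw\,dG_*=b_{il},\qquad\|w^{(s)}\|_\infty\le C_sC^k\max|b_{il}|\quad(s\ge0).$$

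The constant $C$ does not depend on $s$.

*Proof.* Shrink the disc to a closed disc $\Delta$ on which $J$ branches $h_1,\dots,h_J$ take distinct values at every point. Each $h_j$ is reached from a compact real interval $I_j$, inside one piece, by continuation along a finite chain of discs.

Let $R=\sum_{l<J}q_l(x)h^l$, where the polynomials $q_l$ have degree at most $k$ and their largest coefficient has modulus 1. On the discs of each chain, the continuation of $R$ is bounded by $C^k$. Apply the two-constants theorem on the first disc and the three-circles theorem along the chain. For some fixed $\beta\in(0,1)$, this gives

$$\sup_\Delta\Big|\sum_lq_lh_j^l\Big|\le C^k\big(\sup_{I_j}|R|\big)^\beta.$$

The Vandermonde matrix $(h_j^l)$ has a bounded inverse on $\Delta$. Also, the coefficients of $q_l$ are at most $C^k\sup_\Delta|q_l|$. It follows that $\max_j\sup_{I_j}|R|\ge C^{-k}$.

Let $\chi\ge0$ be smooth, vanish near the knots, and equal 1 on each $I_j$. Since $|R'|\le C^k$ on $I_j$, we obtain $\int\chi R^2dG_*\ge C^{-k}$. Thus the Gram matrix of the functions $x^ih^l$ in $L^2(\chi\,dG_*)$ has an inverse of norm at most $C^k$.

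Solve the required equations with $w=\chi\sum c_{il}x^ih^l$. Cauchy's estimates, on a fixed complex neighborhood of the support of $\chi$, bound the derivatives of $w$. ∎

*Proof of Theorem 3.* Choose a real unit vector $v$ such that $h=v^Tg$ has at least $J$ distinct branches. This excludes only finitely many proper subspaces. Let $k_0=\lceil2\log n/\log\log n\rceil$ and $k=k_0\max\{1,\deg(\theta_0^Tg)\}$.

Apply Lemma A.3 with

$$b_{il}=\{(1+\lambda)^{-l}-1\}\int x^ih^l\,dG_*,\qquad\lambda=C_1^{-k}.$$

For large $C_1$, the function $w$ and each of its derivatives tend uniformly to 0. Since $b_{00}=0$, $dG_n=(1+w)dG_*$ is a probability measure for large $n$. Put

$$\theta_n=\theta_0+\delta v,\qquad\theta_n'=\theta_0+\delta(1+\lambda)v,\qquad\delta=c\,n^{-1/(2J)}.$$

By construction,

$$\int x^i\{\delta(1+\lambda)h\}^ldG_n=\int x^i(\delta h)^ldG_*\qquad(i\le k,\ l<J).\tag{A.10}$$

After standardization, $(W,S,Y)$ equals $\xi+N(0,I_3)$, where $\xi$ is a bounded affine function of $\{X,m(X)\}$. Let $f$ and $f'$ be its densities under the two structures. Let $\bar\xi$ be the mean of $\xi$ under the first, and let $\phi$ be the standard normal density.

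Jensen's inequality gives $f\ge\phi(\cdot-\bar\xi)/C$. Expansion in Hermite polynomials then gives

$$\int\frac{(f'-f)^2}f\le C\sum_\gamma\frac{\mu_\gamma^2}{\gamma!},\tag{A.11}$$

where $\gamma$ is a multi-index and $\mu_\gamma$ is the difference between the two expectations of $(\xi-\bar\xi)^\gamma$.

For $|\gamma|\le k_0$, expand this monomial in powers of $h$. The terms of degree below $J$ cancel by (A.10), so $|\mu_\gamma|\le C^{|\gamma|}\delta^J$. For larger $|\gamma|$, use $|\mu_\gamma|\le C^{|\gamma|}$. Hence (A.11) is at most

$$C\delta^{2J}+C^{k_0}/k_0!=Cc^{2J}/n+o(1/n).$$

For small $c$, the total variation distance between the two samples is at most $1/2$. So under one structure the error of any estimator is at least $\delta\lambda/2$, with probability at least $1/4$. This is the stated bound. ∎

*Proof of Proposition 1.* The function $h=H(\theta_0^Tg)$ has at least two branches. Fix a unit vector $v$, and put $h_\lambda=H\{(\theta_0+\lambda v)^Tg\}$. Take $k=\lceil3\log n/\log\log n\rceil$ and $\lambda=C_1^{-k}$.

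For large $C_1$, Lemma A.3 with $J=2$ gives a function $|w|\le1/2$ such that

$$\int x^iw\,dG_*=0,\qquad\int x^ihw\,dG_*=\int x^i(h_\lambda-h)\,dG_*\qquad(i\le k).$$

Compare $\{\theta_0,(1+w)G_*\}$ with $(\theta_0+\lambda v,G_*)$. On each event $\{Y=y\}$, the two subprobability distributions of $X$ have the same moments through order $k$.

The Cauchy–Schwarz inequality and the Hermite expansion bound the total variation distance for one observation by $(C^k/k!)^{1/2}=o(1/n)$. The samples are therefore asymptotically indistinguishable, while the parameters differ by $\lambda=n^{-o(1)}$. ∎

### A.6 Proof of Theorem 4

*Part (a).* Take $F$ satisfying (5) with $t<1$. Differentiating $F$ or multiplying it by a polynomial preserves the growth bound, with a slightly larger $t<1$.

There is a smallest $j\ge1$ such that $\partial^jF$ does not vanish identically on the curve, since otherwise $F\equiv0$. If the curve is analytic, replace $F$ by $\partial^{j-1}F$. In either case of the theorem, $\partial F\{\xi_{\theta_0}(x)\}$ is then nonzero on a dense set.

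For a multi-index $\gamma$, let $a_\gamma(\theta,G)=\int\xi_\theta^\gamma\,dG$. The sample mean $\hat a_\gamma$ of the Hermite polynomial $He_\gamma(Z)$ is unbiased for it. For $V\sim N(z,1)$,

$$E\{He_k(V)^2\}=k!\sum_{i\le k}\binom ki\frac{z^{2i}}{i!}\le k!\exp(2|z|k^{1/2}).$$

So in the norm $\|a\|_*^2=\sum_\gamma a_\gamma^2\exp(-|\gamma|^{2/3})/\gamma!$, we have $E\|\hat a-a\|_*^2\le C/n$ uniformly in $(\theta,G)$.

Let $(\hat\theta,\hat G)$ minimize $\|\hat a-a(\theta,G)\|_*$ over $\Theta$ and all distributions on $[a,b]$. This set is compact under weak convergence, and $a$ is continuous on it. Moments determine a compactly supported distribution, so $a(\theta,G)=a(\theta_0,G_0)$ only at $(\theta_0,G_0)$. Hence $(\hat\theta,\hat G)\to(\theta_0,G_0)$ in probability along every admissible sequence $(\theta_n,G_n)$.

By Cauchy's estimates, the Taylor coefficients $c_\gamma$ of $z_1^iF(z)$ satisfy $|c_\gamma|^2\gamma!\le Ct_1^{|\gamma|}$ for some $t_1<1$. Thus

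$$\Lambda_i(\theta,G)=\int x^iF\{\xi_\theta(x)\}\,dG(x)$$

is a $\|\cdot\|_*$-bounded linear functional of $a(\theta,G)$. Because $F$ vanishes on the true curve, as $(\theta,G)\to(\theta_0,G_0)$,

$$\Lambda_i(\theta,G)=\{V_i+o(1)\}^T(\theta-\theta_0),\qquad V_i=\sigma_\epsilon^{-1}\int x^i\,\partial F\{\xi_{\theta_0}(x)\}\,\nabla_\theta m(x,\theta_0)\,dG_0(x).$$

If a real vector $v$ satisfies $V_i^Tv=0$ for all $i$, then Weierstrass's theorem gives $v^T\nabla_\theta m(\cdot,\theta_0)=0$, and so $v=0$. Finitely many $V_i$ therefore define an injective map on $\mathbb R^p$. Comparing these $\Lambda_i$ at $(\hat\theta,\hat G)$ and $(\theta_n,G_n)$ gives

$$|\hat\theta-\theta_n|\le C\|\hat a-a(\theta_n,G_n)\|_*+o_p(|\hat\theta-\theta_n|+n^{-1/2}),$$

with $C$ independent of the sequence. Chebyshev's inequality completes the proof.

*Part (b).* Let $f$ be the density of $Z$ at $(\theta_0,G_0)$. The scores for $G$ include $E\{w(X)|Z\}$ for every bounded $w$ with mean 0. Suppose that $h\in L^2(f)$ has mean 0 and is orthogonal to all of them. Then $E\{h(Z)|X\}=0$.

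As in Appendix A.5, $f\ge\phi(\cdot-\bar\xi)/C$. By the Cauchy–Schwarz inequality, $F(z)=\int h(u)\phi(u-z)\,du$ is entire and

$$|F(z)|\le C\exp(|z-\bar\xi|^2/2).$$

It vanishes at $\xi_{\theta_0}(x)$ for $G_0$-almost every $x$, and so on the whole curve. Since $\tau>1$, we must have $F\equiv0$. The derivatives of $F$ at $\bar\xi$ are the Hermite coefficients of $h$, so $h=0$.

Thus the scores for $G$ are dense among the mean-zero elements of $L^2(f)$, and the efficient score is 0.

Given $K$, choose $v$ with $|v|=3K$. The path $t\mapsto\{\theta_0+tv,(1+tw)G_0\}$ is differentiable in quadratic mean for $(X,Z)$. This property passes to $Z$, with the score replaced by its conditional expectation (Le Cam and Yang 1988). By density, we can choose $w$ to make the variance of that score arbitrarily small.

For such a $w$, the samples at $t=0$ and $t=n^{-1/2}$ are eventually within $1/4$ in total variation. Their parameters differ by $3Kn^{-1/2}$. So the two probabilities of an error exceeding $Kn^{-1/2}$ sum to at least $3/4$, and $\theta$ is not root-$n$ estimable. ∎
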